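# Provably Bounded-Optimal Learning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent is *asymptotically bounded-optimal* (ABO) if a fixed increase in machine speed lets it match every other program. We ask whether one program can do this for an unrestricted programming language, knowing nothing about its environment and paying for its own learning in real time. Rival programs may themselves learn, so consulting even one of them can require a replay of the agent's whole life.

We construct such a program $U$ for all environments whose percepts do not depend on the agent's actions. No stationarity is assumed. On a machine $O(1/\delta)$ times faster, for every program $l$ of $|l|$ bits and every period $[S,T]$, the rewards satisfy

$$\sum_{t=S}^{T}\frac{r_t(l)-\mathbb E\,r_t(U)}{t}\;\le\;(1+\delta)\,|l|\ln 2+O(1).$$

The speed-up is independent of $l$, the bound is independent of $S$ and $T$, and the coefficient $\ln 2$ is optimal. We then determine which long-run value functions, in a broad family, admit ABO agents. For each one, either $U$ is ABO in all these environments, or there is an environment in which no Turing machine program is ABO. The ordinary time average is of the second kind.

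## 1. Introduction

Artificial intelligence has always sought general-purpose agents, and has always found generality expensive. Russell and Subramanian (1995) proposed a standard that takes the expense into account. A program is acceptable if, on a machine faster by some constant factor, it does as well as any program on the original machine. One constant must serve for all rivals.

They met this standard for episodic tasks, using sequences of fixed decision procedures and a learner that ran outside the agent. They left open the case of an agent that contains its own learner and must replace its program as the world changes. They also asked for results without the stationary and episodic assumptions.

An agent that wishes to compete with all programs has several options:

- *Run them all.* The speed-up is then exponential in the length of the rival, or grows without limit as more rivals are admitted.
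- *Ask for proofs.* A fixed speed-up becomes possible, but only against rivals whose merits can be proved. An unknown environment supplies no such proofs.
- *Try one at a time.* This works for memoryless procedures. A program that has been learning since birth, however, may need $t$ steps of replay before it can act at time $t$. With a fixed speed-up, the agent can afford only a constant number of such trials each time its age doubles.
- *Test them on the past.* Early history is cheap to replay, so many programs can be tested on it, and progressively fewer on later history.

We take the last course, and establish three things:

1. One program, with one speed-up, falls behind any rival by at most a constant times the rival's length, when the reward at time $t$ is weighted by $1/t$. This holds over every period of its life.
2. The leading constant cannot be improved.
3. There is an exact boundary between the weightings of time for which this program is always ABO and those for which ABO programs can fail to exist.

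To read the first result, note that $|l|\ln 2$ is about what an agent would lose by earning nothing until time $2^{|l|}$ and then being handed $l$, fully up to date. Thus the exponential cost of searching program space is paid once, rather than at every step. This remains true although the environment may change at any time and no test ever certifies that the search is over.

Section 2 reviews earlier work and Section 3 gives definitions. Section 4 constructs the agent and proves the first two results. Section 5 proves the third, and adds a weaker guarantee for environments that react to the agent.

## 2. Historical Perspective

Solomonoff (1978) bounded the total error of a universal predictor by a multiple of the length of the correct program, but his predictor is not computable. Levin (1973) shared time among all programs, at a slowdown exponential in program length. Hutter's (2005) agent AIXI$tl$ pays such a factor in every cycle. Hutter (2002) obtained a factor of five, for formally specified problems and for rivals with provable correctness and time bounds. Later universal learners, including those based on speed priors (Filan, Leike & Hutter, 2016) and on model-free induction (Kim & Lee, 2026), do not aim at a constant real-time overhead. The universal programs of Russell and Subramanian, which use the doubling method of Russell and Zilberstein (1991), do have constant overhead. They assume that an ABO program for each deadline is supplied.

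Learning theory offers guarantees without statistical assumptions. Exponential weighting (Littlestone & Warmuth, 1994) competes with a set of experts. Its variants compete over every period, with a penalty that grows with time (Herbster & Warmuth, 1998; Hazan & Seshadhri, 2009). Several algorithms consult few experts per round (Auer et al., 2002; Peng & Rubinstein, 2023; Braverman et al., 2026), but they assume that any expert's current advice is available at unit cost. Feige, Koren and Tennenholtz (2014) treat experts with internal state by guessing the state, which requires the states to be few.

Our construction borrows two further ideas. The first is to abandon most runs early, as in Schmidhuber's (2002) sampling procedure and in successive halving (Jamieson & Talwalkar, 2016). The second, due to Bhaskara et al. (2023), is that the best of a few random experts can have regret independent of the horizon. The last step of Lemma 4 is a form of their observation.

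The parts we believe to be new are an exact sampler over all programs whose cost is that of a constant number of replays, and a rule for admitting new programs that removes all dependence on time from the bound. We know of no earlier real-time agent with bounded regret against all programs at a fixed speed-up.

Blum (1967) showed that some functions have no fastest program. Our negative result has a different mechanism. It combines an information argument for tapes (Paul, Seiferas & Simon, 1981) with the true-path method of recursion theory (Soare, 1987).

## 3. Environments, Architectures and Values

### 3.1 Specifying environments

At each tick $t=1,2,\dots$ the agent emits an action $a_t$ from a finite set $\mathbf A$, and then receives a percept $o_t$ from a finite set $\mathbf O$.

**Definition 1** *Exogenous environment: a probability distribution on percept sequences, unaffected by the agent's actions.*

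The distribution need not be stationary or computable, and may be concentrated on one sequence.

**Definition 2** *Scorer: a deterministic real-time program that reads the percepts and actions and outputs rewards $r_t$ from a finite set of rationals in $[0,1]$. The reward $r_t$ may depend on all of $o_1,\dots,o_t$, but only on the last $D$ actions, for some fixed $D$.*

The scorer plays the role of the utility function and is known to the designer. For example, letters reach a mail sorter regardless of what it does. The scorer pays when a letter is routed in time to the bin that an inspection, shortly afterwards, shows to be correct. Handwriting and arrival rates may drift arbitrarily, and a rival sorter may train itself on all the mail it has seen.

Our lower bounds use the *prediction scorer*. Here each percept carries a verdict: pay 1, pay 0, or pay 1 exactly if $a_t$ equals a stated action.

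### 3.2 Specifying architectures

An architecture $M$ executes a bounded number of steps per tick, and emits a default action if its program has not supplied one. Working memory is unbounded and persists between ticks.

Programs are binary strings on a read-only tape. They form a prefix-free set $\mathcal L_M$, which may be infinite, and none reads past its own end. The machine behaves in some way on every infinite tape. Let $\mu$ be the fair-coin distribution on tapes. The set $[l]$ of tapes beginning with $l$ has measure $2^{-|l|}$, and all of them behave as $l$ does.

We write $r_t(x)$ for the reward that tape $x$ would earn at tick $t$ if it had been in control from the start. Programs may toss coins. We treat a rival's coins as an extra stream of percepts, which our agent generates and supplies to everything it simulates. Once the percepts are fixed, each $r_t(x)$ is a fixed number.

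The machine that is $k$ times faster is denoted $kM$. One unit of *work* is the simulation of one tick of $M$ and the scorer.

**Definition 3** *Replay: $M$ admits replay if, for each fixed $c$, a program for $kM$ can log the percepts, hold $c$ copies of $M$ and the scorer, restart copies on random tapes, and feed them from the log at a total rate of $\Omega(k)$ units of work per tick. It must also be able to do arithmetic on $n$-bit numbers in time polynomial in $n$.*

Random tapes are generated only as they are read, and the cost of erasing a copy is charged to the work already done on it.

Random-access machines admit replay because they simulate themselves with constant overhead (Cook & Reckhow, 1973). A *Turing architecture* is a fixed multitape machine with a program tape. In this case we let a program for $kM$ be any Turing machine with at most $k$ times as many tapes and $k$ times as many moves per tick. These also admit replay, since several heads on the log can be simulated in real time (Fischer, Meyer & Rosenberg, 1972). We assume replay throughout.

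### 3.3 Performance measures

**Definition 4** *Weighting: a positive nonincreasing sequence $w_t$ such that $W_T=\sum_{t\le T}w_t$ tends to infinity and $tw_t$ is eventually monotone. The value of $l$ in environment $E$ is*

$$V_w(l,M,E)=\liminf_{T\to\infty}\frac1{W_T}\sum_{t\le T}w_t\,\mathbb E\,r_t(l).$$

The choice $w_t=1$ gives the ordinary long-run average. The choice $w_t=1/t$ gives the logarithmic average, in which each doubling of the agent's age counts equally. The two agree whenever the ordinary average converges.

The next definition is the average-case notion of Russell and Subramanian.

**Definition 5** *Asymptotic bounded optimality: $l$ is ABO in $E$ for $w$ if*

$$\exists k\;\forall l'\in\mathcal L_M\quad V_w(l,kM,E)\ge V_w(l',M,E).$$

## 4. A Provably Bounded-Optimal Learner

Fix a percept sequence. Until Section 4.5, all probabilities refer to the agent's private coins. Fix a rational $\delta\in(0,1]$ and put $\eta=1/(1+\delta)$.

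For $n\ge1$, *octave* $n$ consists of the ticks $2^{n-1}<t\le2^n$. The *loss* and the *score* of tape $x$ in this octave are

$$L_n(x)=\sum_{2^{n-1}<t\le 2^n}\frac{1-r_t(x)}{t},\qquad A_n(x)=e^{-\eta L_n(x)}.$$

Thus $0\le L_n\le\ln2$ and $\tfrac12\le2^{-\eta}\le A_n\le1$. We treat these numbers as exact, and deal with rounding in the appendix.

### 4.1 Drawing a program

The following procedure returns a tape, together with its state at tick $2^n$.

> **Draw**(0): start a fresh random tape, run it through tick 1, and return it.
>
> **Draw**($n$), for $n\ge1$: repeat the following trial until it returns.
>
> 1. Obtain a *veteran* $x$ from **Draw**($n-1$), and run it through octave $n$.
> 2. Start a *newcomer* $z$ on a fresh random tape, and run it from tick 1 through octave $n$.
> 3. Choose an aspiration level $\xi$ uniformly from $[0,1]$.
> 4. If $\xi\le A_n(x)$, return $x$. Otherwise, if $\xi\le A_n(z)$, return $z$. Otherwise discard both.

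The procedure never holds more than two copies of $M$. Let $p_n$ be the distribution of its output, and let $\rho_n$ be the density of $p_n$ with respect to $\mu$. With $x\sim p_{n-1}$ and $z\sim\mu$ independent, a trial succeeds with probability

$$Z_n=\mathbb E\max\{A_n(x),A_n(z)\}\in[2^{-\eta},1].$$

Adding the two ways in which a tape $y$ can be returned gives

$$\rho_n(y)=\frac{\rho_{n-1}(y)A_n(y)+\mathbb E\,\big(A_n(y)-A_n(x)\big)^+}{Z_n}.\tag{1}$$

In particular, as measures,

$$\tfrac12\,p_{n-1}\le p_n\le 2p_{n-1}+\mu.\tag{2}$$

Define the *target loss* $G_n=-\eta^{-1}\ln Z_n$. We first show that no program beats the target by much over any period.

**Lemma 1** *For every program $l$ and all $1\le a\le b$,*

$$\sum_{n=a}^{b}\big(G_n-L_n(l)\big)\le(1+\delta)\ln\big(1+2^{|l|}\big).$$

**Proof:** We have

$$\mathbb E\,(A_n(y)-A_n(x))^+\ge A_n(y)-\mathbb E A_n(x)\ge A_n(y)-Z_n.$$

Substituting in Equation 1,

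$$1+\rho_n(y)\ge\big(1+\rho_{n-1}(y)\big)\frac{A_n(y)}{Z_n}.$$

Average this over $[l]$, where $A_n$ is constant. The numbers $\phi_n=1+2^{|l|}p_n([l])$ then satisfy

$$\ln\phi_n-\ln\phi_{n-1}\ge\eta\,\big(G_n-L_n(l)\big).$$

Sum over $n$, and use $1\le\phi_n\le1+2^{|l|}$. $\square$

The number of programs examined by **Draw**($n$) may be exponential in $n$. Most are examined only on short histories, however.

**Lemma 2** *Conditional on its output, the expected work of* **Draw**($n$) *is at most $8\cdot2^n/(1-\eta)$, almost surely.*

**Proof:** Let $c_n$ be the essential supremum of this conditional expectation, so that $c_0\le1$. Condition on the triples $(x,z,\xi)$ of all the top-level trials. Each trial then has expected work at most $c_{n-1}+2^{n+1}$.

The trials are independent and identically distributed. Their number is therefore independent of the output, and has mean $1/Z_n\le2^\eta$. Hence $c_n\le2^\eta(c_{n-1}+2^{n+1})$, and so

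$$\frac{c_n}{2^n}\le2^{\eta-1}\,\frac{c_{n-1}}{2^{n-1}}+4.$$

By induction, $c_n/2^n\le4/(1-2^{\eta-1})\le8/(1-\eta)$. $\square$

This is where $\eta<1$ is needed. Going back one octave multiplies the expected number of candidates by at most $2^\eta$, but halves the cost of testing each.

### 4.2 The agent program

The agent $U$ maintains a *panel* with 40 veteran seats and 40 newcomer seats. Initially every seat holds an independent random tape. During octave $n$, the agent does three things.

1. It runs all panel members in real time, and copies the actions of one member at a time, as described in Lemma 5.
2. For each veteran seat, it makes an independent call to **Draw**($n-1$), abandoning the call if its work would exceed $32\cdot2^{n-1}/(1-\eta)$. A tape that is returned is brought up to date and takes the seat in octave $n+1$. If the call is abandoned, the occupant stays.
3. For each newcomer seat, it brings a fresh random tape up to date, to take the seat in octave $n+1$.

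The calls in step 2 need only percepts that have arrived before the octave begins. The total work is $O(2^n/\delta)$, the octave has $2^{n-1}$ ticks, and the number of copies is bounded. So $U$ runs on $kM$ with $k=O(1/\delta)$. This timing holds for every outcome of its coins.

### 4.3 The quality of the panel

The target $G_n$ is defined from $p_{n-1}$, but the panel was drawn at least an octave earlier, and abandoned calls distort it further. We show that this changes probabilities by constant factors only.

The veteran seats are independent and identically distributed. Let $q_n$ be the distribution of one occupant in octave $n$.

**Lemma 3** *For all $n\ge1$, we have $q_n\le4p_{n-1}$ and $p_{n-1}\le3q_n+\mu$.*

**Proof:** Both hold for $n=1$, since $q_1=p_0=\mu$. By Lemma 2 and Markov's inequality, a call is abandoned with probability at most $1/4$, even conditional on the tape it would have returned. The call is independent of the current occupant. Therefore

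$$\tfrac34\,p_{n-1}\le q_{n+1}\le p_{n-1}+\tfrac14\,q_n.$$

By induction and Equation 2, $q_{n+1}\le2p_{n-1}\le4p_n$. Also, $p_n\le2p_{n-1}+\mu\le3q_{n+1}+\mu$. $\square$

Even a small fixed error per octave would accumulate without bound. The next lemma shows that there is none.

**Lemma 4** *In every octave, $\mathbb E\min_{y\in\mathrm{panel}}L_n(y)\le G_n$.*

**Proof:** Let $Y=\min\{L_n(x),L_n(z)\}$, where $x\sim p_{n-1}$ and $z\sim\mu$ are independent. Then $Z_n=\mathbb Ee^{-\eta Y}$.

Fix $s\ge0$, let $H=\{y:L_n(y)\le s\}$, and put

$$b=p_{n-1}(H^c)\,\mu(H^c)=\Pr(Y>s),\qquad b'=q_n(H^c)\,\mu(H^c).$$

Lemma 3 gives $b'\le4b$. Since $1-b'$ is at least each of $q_n(H)$ and $\mu(H)$, it also gives

$$1-b\le p_{n-1}(H)+\mu(H)\le3q_n(H)+2\mu(H)\le5(1-b').$$

If $b'>0$, Bernoulli's inequality yields

$$\frac1b=1+\frac{1-b}{b}\le1+20\,\frac{1-b'}{b'}\le\Big(\frac1{b'}\Big)^{20}.$$

Thus $(b')^{40}\le b^2$, and this is also true if $b'=0$. The left side is the probability that all 80 members have loss above $s$. The right side is $\Pr(\min\{Y_1,Y_2\}>s)$ for independent copies $Y_1,Y_2$ of $Y$. Integrating over $s$,

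$$\mathbb E\min_{y\in\mathrm{panel}}L_n(y)\le\mathbb E\min\{Y_1,Y_2\}.$$

Because $Y\in[0,1]$,

$$\operatorname{Var}Y=\tfrac12\mathbb E(Y_1-Y_2)^2\le\tfrac12\mathbb E|Y_1-Y_2|=\mathbb EY-\mathbb E\min\{Y_1,Y_2\}.$$

Finally, $e^u\le1+u+u^2$ for $|u|\le1$. Taking $u=-\eta(Y-\mathbb EY)$ gives $\ln Z_n\le-\eta\,\mathbb EY+\eta^2\operatorname{Var}Y$. Hence

$$G_n\ge\mathbb EY-\operatorname{Var}Y\ge\mathbb E\min\{Y_1,Y_2\}.\qquad\square$$

It remains to follow the best member. Octaves are long and the panel is small, so standard methods suffice. Write $L_n(U)$ for the agent's own loss. The following lemma is proved in the appendix.

**Lemma 5** *The agent can choose among members so that, for every panel,*

$$\mathbb E\,L_n(U)\le\min_{y\in\mathrm{panel}}L_n(y)+O(2^{-n/4}).$$

### 4.4 Bounded regret against all programs

**Theorem 1** *There is a constant $C$, depending only on $M$ and the scorer, such that $U$ runs on $kM$ with $k=\lceil C/\delta\rceil$ and has the following property. For every percept sequence, every program $l\in\mathcal L_M$, and all $1\le S\le T$,*

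$$\sum_{t=S}^{T}\frac{r_t(l)-\mathbb E\,r_t(U)}{t}\le B(l),\qquad\text{where } B(l)=(1+\delta)\,|l|\ln2+C.$$

**Proof:** The running time was established in Section 4.2. Tick 1 and the incomplete octaves at the two ends of $[S,T]$ contribute at most $1+2\ln2$.

A complete octave contributes $\mathbb EL_n(U)-L_n(l)$. By Lemmas 4 and 5, this is at most $G_n-L_n(l)+O(2^{-n/4})$. The error terms have a bounded sum. By Lemma 1, the remaining terms sum to at most $(1+\delta)(|l|+1)\ln2$. $\square$

By averaging over percept sequences, the same bound holds in every exogenous environment.

Since the theorem covers every period, it also describes how the agent copes when its program becomes obsolete. Suppose a designer who knows the future switches among programs $l_1,\dots,l_j$ at arbitrary times, each kept up to date free of charge. The designer's weighted advantage over $U$ is at most $\sum_iB(l_i)$, however long each program is used.

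The weight $1/t$ can also be read as a stochastic deadline whose order of magnitude is unknown.

**Corollary 1** *Let the agent's lifetime $\tau$ be drawn independently, with $\Pr(\tau=t)$ proportional to $1/(t+1)$ for $S\le t<T$. Let utility be the unweighted mean reward up to $\tau$. The expected utility of $l$ exceeds that of $U$ by at most*

$$\frac{B(l)+2}{\ln\big((T+1)/(S+1)\big)}.$$

**Proof:** Put $d_t=r_t(l)-\mathbb Er_t(U)$ and $g_t=t^{-1}\sum_{s\le t}d_s$. Then

$$\frac{g_t}{t+1}=\frac{d_{t+1}}{t+1}+g_t-g_{t+1}.$$

Sum over $S\le t<T$, apply Theorem 1 and $|g_t|\le1$, and normalize. $\square$

### 4.5 Optimality of the constant

Let $M_F$ be a random-access architecture with one extra instruction, usable once per tick, that evaluates a function $F(\text{key},t)\in\mathbf A$. Theorem 1 applies to $M_F$ with a program and constants that do not depend on $F$.

**Theorem 2** *Consider the prediction scorer. For every program $P$, every $k$, and every $L\ge2$ with $2^L\ge k$, there are a function $F$, a percept sequence, a time $T$, and a program $l$ for $M_F$ of length $L+O(\log L)$ such that, with $P$ running on $kM_F$,*

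$$\sum_{t\le T}\frac{r_t(l)-\mathbb E\,r_t(P)}{t}\ge\Big(1-\frac1{|\mathbf A|}\Big)(L\ln2-\ln k)-O(\log L).$$

**Proof:** Choose the values of $F$ and an $L$-bit key independently and uniformly. The verdict at tick $t$ pays for the action $F(\text{key},t)$. A program containing the key loads it in $O(L)$ ticks and is always right thereafter, so its weighted loss is $O(\log L)$.

Compare this with a world in which the verdicts are uniform and independent of $F$ and the key. The two worlds can be coupled so that $P$ sees the same things until it first calls $F$ with the key. In the second world, this happens by tick $t$ with probability at most $kt2^{-L}$. Hence

$$\mathbb Er_t(P)\le1/|\mathbf A|+kt2^{-L}.$$

Sum with weights $1/t$ up to $T=\lfloor2^L/k\rfloor$. The inequality holds on average, and therefore for some $F$ and key. $\square$

So no theorem covering all architectures and action sets can replace $\ln2$ by a smaller number, whatever fixed speed-up it allows.

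## 5. Universal Asymptotic Bounded Optimality

Russell and Subramanian call a program *universally* ABO if it is ABO for a whole family of value functions that differ in their dependence on time. We now find the largest family of weightings for which this can be guaranteed.

**Definition 6** *Diffuse weighting: a weighting with $Tw_T/W_T\to0$.*

Informally, the latest octave carries a vanishing share of the total weight. Weightings that eventually equal $1/t$, $(\ln t)^a/t$ with $a>0$, or $e^{\sqrt{\ln t}}/t$ are diffuse. The weightings $t^{-\beta}$ with $0\le\beta<1$ are not.

### 5.1 Diffuse weightings

**Theorem 3** *With one fixed speed-up, $U$ is ABO for every diffuse weighting in every exogenous environment.*

**Proof:** Fix a rival $l$. Put $d_t=\mathbb E[r_t(l)-r_t(U)]$ and $c_t=tw_t$, and suppose $c_t$ is monotone from $t_0$ onwards. For each $\theta$, the set $J_\theta=\{t\in[t_0,T]:c_t>\theta\}$ is an interval. Theorem 1 therefore gives

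$$\sum_{t=t_0}^{T}w_td_t=\int_0^\infty\sum_{t\in J_\theta}\frac{d_t}{t}\;d\theta\le B(l)\max\{c_{t_0},c_T\}=o(W_T).$$

Hence $V_w(U,kM,E)\ge V_w(l,M,E)$. $\square$

### 5.2 All other weightings

For the remaining weightings, even a designer who knows the environment may be unable to write an ABO program. We prove this for Turing architectures, with no oracle and no complexity assumption.

A *quiz* with parameters $(m,n,j)$ presents $m$ blocks of $n$ fresh random bits, numbered $0,\dots,m-1$. It then asks the agent to recite a block in reverse, and pays 1 for each of the $n$ bits that matches block $j$. The number $j$ is not announced. Every other tick of the quiz pays 1, and the quiz takes at most $(m+2)n$ ticks. We assume that percepts can carry the data and the necessary markers.

A program that knows $j$ pushes that block onto a stack and pops it on request. More generally, a *mask program* contains a finite list saying which block to keep in the first, second, and later quizzes of a round. One fixed finite control can execute all mask programs in real time. It moves along a bit mask once per block, and rewinds between rounds. We assume that $M$ provides these programs.

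A program that does not know $j$ cannot keep every block near its tape heads. The following lemma is proved in the appendix.

**Lemma 6** *For every $k$ and every program $P$ for $kM$, there is a number $m$ with the following property. For every $n$, and whatever environment precedes the quiz, some choice of $j$ causes $P$ to make at least $n/4$ errors in expectation.*

This alone is not enough, because no fixed rival passes every quiz either. The idea is to arrange that the low points of the running average follow exactly those quizzes that a good rival passes.

**Theorem 4** *Let $M$ be a Turing architecture with mask programs, and use the prediction scorer. If $w$ is not diffuse, there is an exogenous environment in which no program is ABO for $w$.*

**Proof:** Choose $\gamma>0$ such that $Tw_T\ge\gamma W_T$ for infinitely many $T$, and call these times *heavy*. List all pairs of a program and a speed-up as $P_1,P_2,\dots$, and let $m_i$ be the number given for $P_i$ by Lemma 6. Put $\epsilon_0=1$ and $\epsilon_i=\epsilon_{i-1}/(8m_i)$. Then

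$$\sum_{h>i}m_h\epsilon_h\le\epsilon_i/7\qquad(i\ge0).\tag{3}$$

*The environment.* It proceeds in rounds. Suppose round $s$ begins after tick $T_0$. Choose a heavy $T>4T_0$ so large that $W_{T_0}\le W_T/s$, and that $n_i=\lfloor\epsilon_iT/4\rfloor$ is at least $\epsilon_iT/5$ for all $i\le s$.

Within $(T/2,T]$, hold quizzes $i=1,\dots,s$ in order. They fit, by Equation 3. Quiz $i$ has parameters $(m_i,n_i,j_{s,i})$, where $j_{s,i}$ is chosen against $P_i$ by Lemma 6. This choice depends only on the distribution defined so far, so the environment is exogenous. All other ticks of the round up to $T$ pay 1. Now let

$$v_s=\frac14+\sum_{i\le s}j_{s,i}\,\epsilon_i\in\Big[\frac14,\frac12\Big].$$

After $T$, pay 0 until the first time $T'$ with $W_T/W_{T'}\le v_s$. This ends the round. Since $w_t/W_t\le1/t$, the ratio $W_T/W_{T'}$ is $v_s+o(1)$.

*The value of a program.* Each tick in $(T/2,T]$ has weight between $\gamma W_T/T$ and $2W_T/T$. So quiz $i$ can cost any program at most $\epsilon_iW_T/2$, and it costs $P_i$ at least $\gamma\epsilon_iW_T/20$ in expectation.

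For a given program, let $\lambda_sW_T$ be its expected weighted loss in the quizzes of round $s$. By Equation 3, $\lambda_s\le1/14$. Its expected weighted average does not decrease from $T_0$ to $T/2$. On $(T/2,T]$, where $W_t\ge W_T/2$, the average is at least $1-2\lambda_s-o(1)$, which eventually exceeds $1/2$. It then falls until $T'$, where it equals $v_s(1-\lambda_s)+o(1)$. The program's value is therefore

$$\liminf_{s\to\infty}\;v_s(1-\lambda_s).\tag{4}$$

Define $f_1,f_2,\dots$ inductively. Among the infinitely many rounds $s\ge i$ with $j_{s,h}=f_h$ for all $h<i$, let $f_i$ be the least value that $j_{s,i}$ takes infinitely often. Put

$$v^*=\frac14+\sum_if_i\epsilon_i.$$

*Each $P_i$ has value below $v^*$.* For every $d$, infinitely many rounds agree with $f$ in the first $d$ places. Hence $v_s\to v^*$ along a subsequence. By Equation 4, the value of $P_i$ is at most $v^*(1-\gamma\epsilon_i/20)$.

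*Mask programs approach $v^*$.* Let $l_d$ keep block $f_i$ in quiz $i$, for each $i\le d$. By the choice of $f$, all but finitely many rounds fall under one of two cases.

- The round agrees with $f$ in the first $d$ places. Then $v_s\ge v^*-\epsilon_d/7$, and $l_d$ has $\lambda_s\le\epsilon_d/14$.
- It first differs at some $i\le d$, and $j_{s,i}>f_i$. Then $v_s\ge v^*+6\epsilon_i/7$. Since $l_d$ passes the quizzes before quiz $i$, it has $\lambda_s\le4\epsilon_i/7$.

In both cases $v_s(1-\lambda_s)\ge v^*-\epsilon_d$. So $l_d$, running on $M$, has value at least $v^*-\epsilon_d$. For each $i$, this exceeds the value of $P_i$ when $d$ is large. $\square$

Theorems 3 and 4 apply to the same Turing architectures. For these, ABO programs exist in all exogenous environments exactly when the weighting is diffuse, and in that case one program serves for all of them.

### 5.3 Environments that react

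Now let percepts depend on past actions, with the reward delivered as part of the percept. Some restriction is needed, since an unknown environment might punish the first action for ever.

**Definition 7** *Takeover: $l$ can take over in $E$ if there is a function $\varphi(j)=o(j)$ with the following property. Suppose $l$ is fed any history ending at an octave boundary, and is then given control for $j$ octaves. Its expected sum of $r_t/t$ over those octaves falls at most $\varphi(j)$ below what it would earn there had it been in control from the start.*

For the logarithmic average, a qualitative guarantee follows from the method of increasingly long trials (de Farias & Megiddo, 2006; Poland & Hutter, 2005).

**Theorem 5** *Let $w_t=1/t$. There are a program $U'$ and a constant $k$ such that $V_w(U',kM,E)\ge V_w(l,M,E)$ whenever $l$ can take over in $E$.*

**Proof:** We use the following bound for the Exp3 algorithm (Bubeck & Cesa-Bianchi, 2012, Theorem 3.1). With $j$ arms, $N$ rounds, and payoffs in $[0,1]$ that may depend on earlier rounds, its expected total is at least that of any arm, measured along the actual history, less $\sqrt{2Nj\ln j}$.

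Enumerate the binary strings, padding each with zeros to form a tape. Phase $j=2,3,\dots$ has $j^2$ stages, each of $j+1$ octaves. In each stage, Exp3 chooses one of the first $j$ tapes. The agent spends one octave replaying it while emitting default actions, which needs only a constant speed-up. The tape then has control for $j$ octaves. Its payoff is its weighted reward divided by $j$.

Once $l$ is among the first $j$ tapes, the expected shortfall in phase $j$ is at most

$$j\sqrt{2j^3\ln j}+j^2\big(\varphi(j)+1\big)=o(j^3).$$

The phase has weight $\Theta(j^3)$, which is a vanishing fraction of the weight of all earlier phases. The claim follows. $\square$

This agent may not try $l$ until its age is doubly exponential in $|l|$, and the argument gives no bounded regret. The comparison with Theorem 1 shows what is gained by testing programs on the past.

## 6. Conclusions And Further Work

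We have shown that a learner can be placed inside the agent, charged for all of its computation, and still be asymptotically bounded-optimal against an unrestricted language. Over any period, its shortfall against a program is at most about one octave of reward per bit of that program. No general method does better. We have also shown that the existence of ABO programs depends on how time is valued, and have located the boundary.

These results concern what is possible in principle. The speed-up is constant but large, and we have not tried to reduce it. The agent may need time exponential in the length of a good program before it becomes competent, as Theorem 2 shows any general agent must. It also keeps its entire history.

Two questions seem especially worth pursuing. The first is whether bounded regret is possible when the agent's memory, as well as its speed, is limited to a constant multiple of the rival's. The second is to identify the reactive environments in which programs can be judged from recorded experience well enough for Theorem 1 to survive.

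## Appendix: Additional Proofs

**Proof of Lemma 5:** Divide octave $n$ into $N=2^{\lfloor n/2\rfloor}$ equal segments. A member's loss in a segment lies in $[0,1/N]$ and does not depend on what $U$ does. Before each segment, choose a member by exponential weighting on the earlier segments of the octave.

With $K$ experts, $N$ rounds and losses in $[0,1]$, this method has expected regret at most $\sqrt{(N/2)\ln K}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). After rescaling, the regret here is $O(N^{-1/2})=O(2^{-n/4})$.

Making the choice takes $n^{O(1)}$ ticks. Once $U$ has followed a member for $D$ ticks, it earns that member's rewards. These transitions cost at most $N(D+n^{O(1)})2^{1-n}=O(2^{-n/4})$ in total. $\square$

**Finite precision.** Within each segment, replace the weight $1/t$ by the weight of the segment's last tick. A loss can then be found by counting rewards and doing $n^{O(1)}$ steps of arithmetic per segment, which is $O(2^n)$ steps per octave.

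Compute $A_n$ as a dyadic number in $[2^{-\eta},1]$ with $O(n)$ bits, draw $\xi$ to the same precision, and redefine $L_n=-\eta^{-1}\ln A_n$. Lemmas 1–4 hold exactly for these losses, which differ from the true ones by $O(2^{-n/2})$. Rounding the probabilities in Lemma 5 to $O(n)$ bits adds an error of at most the same order. Both errors are summable and are absorbed by $C$.

**Proof of Lemma 6:** Let $X$ consist of the control state of $P$ just before the recitation, together with the tape cells that its heads could reach during it. There is a constant $\kappa$, depending on $P$ and $k$, such that $X$ can be written in $\kappa n$ bits. The joint distribution of $X$ and the blocks $B_0,\dots,B_{m-1}$ does not depend on $j$.

The blocks are independent, so

$$\sum_jI(X;B_j)\le I(X;B_0,\dots,B_{m-1})\le\kappa n.$$

Take $m\ge10\kappa$. Then $H(B_j\mid X)\ge0.9\,n$ for some $j$.

Each answer is determined by $X$, the bits of $B_j$ already revealed, and fresh coins. We may assume that the answers are bits, since any other answer is wrong. Let $e$ be the average error probability and $h$ the binary entropy function. The chain rule, Fano's inequality and concavity give $H(B_j\mid X)\le n\,h(e)$. Since $h(1/4)<0.9$, we have $e>1/4$. $\square$
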